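# Tight Exponents for Oracle Calls in Compliance Checking with Shared Concrete Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonatti, Ioffredo, Petrova and Sauro check GDPR compliance by coupling a reasoner for the policy logic $\mathcal{PL}$ with a Horn-$\mathcal{SRIQ}$ vocabulary, accessed as an oracle. The two may share only concept names. A cache then keeps the number of oracle calls quadratic, however many intervals the policies contain. We determine how far this extends when the vocabulary also refers to the policies' numerical properties, by testing intervals and asserting single values. A call asks whether a conjunction of names and intervals entails a disjunction of them. Let each simple business policy contain at most $c$ intervals, for a fixed $c\ge1$, and let $N$ bound the size of the visible input and the number of numerical thresholds. We give a complete polynomial-time algorithm that makes $O(N^{c+2})$ calls without knowing the vocabulary's thresholds. We prove, unconditionally, that every randomized algorithm needs $N^{c+2}/\mathrm{polylog}\,N$ calls. If the vocabulary also has size at most $N$ and the numerical properties are functional, the optimal exponent drops to exactly $c+1$. This saving is impossible with a bounded number of intervals per call and, if one-way functions exist, it is impossible in polynomial time.

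**Keywords:** GDPR · Policy language · Import by query · Concrete domains · Query complexity.

## 1 Introduction

A controller that processes personal data on the basis of consent must verify that its *business policy* stays within the *consent policy* of each data subject. In the logic $\mathcal{PL}$ this is a subsumption problem [3]. Policies may constrain numerical properties, such as storage duration, by intervals. The standard reasoner splits these intervals into pieces and examines the combinations of pieces, whose number grows exponentially with the number of intervals.

Bonatti et al. [4] connect this reasoner to expressive vocabularies through *import by query* (IBQ): the vocabulary is left to a separate engine, which acts as an oracle. Oracle calls are a major cost, and a central finding of [4] is that they escape the explosion caused by splitting. On SNOMED, going from zero to four intervals raises the number of calls per check from about 1,600 to about 25,000. With caches it stays near 105.

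This depends on the vocabulary sharing nothing but concept names with the policies. The separation of roles reflects how policies are structured. The separation of numerical properties is more restrictive, since it prevents a vocabulary from saying that storage for at most 30 days is short-term, or that a person under 16 is a child.

In this paper we remove that restriction, for vocabularies that test intervals and assert single values, and we determine the price. Fix a bound $c\ge1$ on the number of intervals in each simple business policy. Let $N$ bound the size of the visible input and the number of thresholds.

- IBQ reasoning can still be complete and polynomial. It takes $O(N^{c+2})$ calls, including those that discover the hidden thresholds (Theorem 1).
- The exponent $c+2$ is optimal (Theorem 3). The lower bound is unconditional, and it covers all caching strategies, randomization, and calls of any length.
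- If the vocabulary has size at most $N$ and the numerical properties are functional, the optimal exponent is $c+1$ (Theorems 2 and 6).
- Even on those vocabularies the exponent remains $c+2$ for reasoners with a bounded number of intervals per call (Theorem 5). If one-way functions exist, the same holds for all polynomial-time reasoners (Theorem 4).

The lower bounds use only OWL2-EL vocabularies. They also show that the quadratic number of calls in the original setting is optimal, up to polylogarithmic factors.

Section 2 recalls the logics and Section 3 defines the problem. Section 4 presents the algorithms and Section 5 the lower bounds. Related work is discussed in Section 6.

## 2 Preliminaries

We use standard description logic notation [2]. A concrete property $f$ is interpreted as a subset of $\Delta^{\mathcal I}\times\mathbb N$. The *interval constraint* $\exists f.[l,u]$ holds at the elements that have an $f$-value in $[l,u]$. An *atom* is a concept name or an interval constraint. We write $[n]=\{1,\dots,n\}$, and $|X|$ for the length in bits of an expression or knowledge base $X$. The notation $\tilde\Omega$ hides polylogarithmic factors. All hidden constants may depend on $c$.

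*Simple $\mathcal{PL}$ concepts* are generated by
$$C::=A\mid\bot\mid\exists f.[l,u]\mid\exists R.C\mid C\sqcap C,$$
where $A$ is a concept name and $R$ a role name. A $\mathcal{PL}$ *concept* is a union of simple ones. A $\mathcal{PL}$ *knowledge base* consists of axioms $\mathsf{func}(R)$, $\mathsf{func}(f)$, $\mathsf{range}(R,A)$, $A\sqsubseteq B$ and $\mathsf{disj}(A,B)$, with $A,B$ concept names.

A *basic concept* is a concept name, $\top$, $\bot$, or $\exists R.\mathsf{Self}$. A Horn-$\mathcal{SRIQ}$ knowledge base [4,18] contains role axioms, atomic assertions, and inclusions
$$E_1\sqcap E_2\sqsubseteq E,\quad \exists R.E_1\sqsubseteq E,\quad E_1\sqsubseteq\forall R.E,\quad E_1\sqsubseteq\exists R.E,\quad E_1\sqsubseteq(\le1\,R.E),\quad E_1\sqsubseteq(\ge k\,R.E)$$
over basic concepts, under the usual regularity and simplicity conditions on roles. We need three standard facts about such knowledge bases [4,5,18].

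- Entailment is decidable.
- They are *convex*: if a conjunction of concept names is subsumed by a nonempty union of concept names, then it is subsumed by one of them.
- A disjoint union of models is a model, when individual names are interpreted as in one fixed component.

## 3 Vocabularies with Shared Concrete Properties

Consider a vocabulary with the axioms
$$\exists\mathsf{has\_duration}.[0,30]\sqsubseteq\mathsf{ShortTerm},\qquad \exists\mathsf{has\_duration}.[31,3650]\sqsubseteq\mathsf{Audited}.$$
The business policy $\exists\mathsf{has\_storage}.\exists\mathsf{has\_duration}.[7,365]$ complies with the consent
$$\exists\mathsf{has\_storage}.\mathsf{ShortTerm}\ \sqcup\ \exists\mathsf{has\_storage}.\mathsf{Audited},$$
although neither disjunct subsumes it. The interval has to be split at 30, a number that occurs in neither policy.

**Definition 1.** A *numerical oracle* is a Horn-$\mathcal{SRIQ}$ knowledge base extended with axioms
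$$\exists f.[l,u]\sqsubseteq E,\qquad E\sqsubseteq\exists f.[w,w],\qquad \mathsf{func}(f),$$
where $E$ is basic. An *instance* is a triple $\langle\mathcal K,\mathcal O,C\sqsubseteq D\rangle$, where $\mathcal K$ is a $\mathcal{PL}$ knowledge base, $\mathcal O$ is a numerical oracle, and $C,D$ are $\mathcal{PL}$ concepts, such that:

1. no role of $\mathcal O$ occurs in $\mathcal K$, $C$ or $D$;
2. if $\mathsf{func}(f)\in\mathcal O$ and $f$ occurs in $C$ or $D$, then $\mathsf{func}(f)\in\mathcal K$.

The problem is to decide whether $\mathcal K\cup\mathcal O\models C\sqsubseteq D$.

Proper intervals are excluded on the right because they express disjunction. For example, $A\sqsubseteq\exists f.[0,1]$, $\exists f.[0,0]\sqsubseteq B$ and $\exists f.[1,1]\sqsubseteq B'$ entail $A\sqsubseteq B\sqcup B'$.

Following the shifting technique of [4], let $\mathcal O^+$ be $\mathcal O$ together with the axioms of $\mathcal K$ that contain no role.

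**Definition 2.** A *call* asks whether
$$\mathcal O^+\models\alpha_1\sqcap\dots\sqcap\alpha_k\sqsubseteq\beta_1\sqcup\dots\sqcup\beta_l$$
for atoms $\alpha_i,\beta_j$, where either side may be empty. A *reasoner* receives $\mathcal K$ and $C\sqsubseteq D$, and accesses $\mathcal O$ only through calls. It may be randomized, with error probability at most $1/3$. Its cost is its worst-case number of calls.

This is the query language of [4], with atoms in place of concept names.

The *cuts* of $\exists f.[l,u]$ are $l-1$ and $u$. A cut $w$ separates $w$ from $w+1$, and it is *inside* $[l',u']$ if $l'\le w<u'$. Let $\Gamma$ be the set of cuts of the constraints in $\mathcal O$ and $D$, and let $t=|\Gamma|+1$. These cuts divide $\mathbb N$ into at most $t$ *segments*. Let $U\ge2$ bound the numbers in $C$.

Throughout, each disjunct of $C$ has at most $c$ interval constraints, and $c$ is fixed. An instance is *$N$-bounded* if $|\mathcal K|,|C|,|D|,t\le N$. It is *$N$-small* if, in addition, $|\mathcal O|\le N$. Reasoners for these classes are told $N$. An instance is *functional* if $\mathsf{func}(f)\in\mathcal K$ for every $f$ in $C$.

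## 4 Supporting Shared Concrete Properties with IBQ Reasoning

We first normalize $C$ as in [3,4]. We merge sibling restrictions on the same functional role, intersect sibling intervals on the same functional property, and add the names required by range axioms. We then drop the disjuncts that contain $\bot$ or an empty interval. This takes polynomial time and no calls, and it preserves equivalence under $\mathcal K$.

Each remaining disjunct is a tree with edges labelled by roles. A node $v$ carries some concept names and constraints $\exists f_1.I_1,\dots,\exists f_d.I_d$, in which each functional property occurs at most once.

The *full box* of $v$ is $I_1\times\dots\times I_d$. A *box* of $v$ is a product $X=J_1\times\dots\times J_d$ of nonempty intervals $J_j\subseteq I_j$, called its sides. Points are identified with one-point boxes, and $\mathrm{low}(X)$ is the coordinatewise least point of $X$. If $d=0$, the only box is a point. Let $v[X]$ be the conjunction of the names at $v$ and the constraints $\exists f_j.J_j$.

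Let $\mathcal A$ consist of $\bot$ and the atoms occurring in $D$. The *type* of a box is
$$\mathrm{tp}_v(X)=\{\alpha\in\mathcal A\mid\mathcal O^+\models v[X]\sqsubseteq\alpha\}.$$
The first lemma says that the oracle is convex on points and cannot distinguish values in the same segment.

**Lemma 1.** *Let $p,p'$ be points and $X$ a box of $v$.*

*(a) For nonempty $\mathcal A'\subseteq\mathcal A$, we have $\mathcal O^+\models v[p]\sqsubseteq\bigsqcup\mathcal A'$ iff $\mathcal A'\cap\mathrm{tp}_v(p)\ne\emptyset$.*

*(b) If $p_j$ and $p'_j$ lie in the same segment for all $j$, then $\mathrm{tp}_v(p)=\mathrm{tp}_v(p')$.*

*(c) $\mathrm{tp}_v(X)=\bigcap_{p\in X}\mathrm{tp}_v(p)$.*

*Proof.* (a) Let $V$ consist of the coordinates of $p$ and the values $w$ in the axioms $E\sqsubseteq\exists f.[w,w]$. Deleting all values outside $V$ from a model of $\mathcal O^+$ yields a model, preserves $v[p]$, and makes no new atom true. So it suffices to consider models with values in $V$.

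Represent $\exists f.[w,w]$, for $w\in V$, by a fresh concept name $A_{f,w}$. Translate the numerical axioms as follows:

- $E\sqsubseteq\exists f.[w,w]$ becomes $E\sqsubseteq A_{f,w}$;
- $\exists f.[l,u]\sqsubseteq E$ becomes $A_{f,w}\sqsubseteq E$, for all $w\in V\cap[l,u]$;
- $\mathsf{func}(f)$ becomes pairwise disjointness of the $A_{f,w}$.

The result is in Horn-$\mathcal{SRIQ}$, and its models correspond to the models of $\mathcal O^+$ with values in $V$. The concept $v[p]$ becomes a conjunction of names, and each $\alpha\in\mathcal A'$ becomes a possibly empty union of names.

Suppose the subsumption holds. If all these unions are empty, then $v[p]$ is unsatisfiable and $\mathrm{tp}_v(p)=\mathcal A$. Otherwise convexity gives a single entailed name, and hence an entailed $\alpha\in\mathcal A'$. The converse is trivial.

(b) Take an instance of $v[p]$ in a model of $\mathcal O^+$. For each $j$, replace its $f_j$-value by $p'_j$ if $f_j$ is functional, and add the value $p'_j$ otherwise. For every property, the set of segments containing a value of this element is unchanged. So every constraint in $\mathcal O$ or $D$ keeps its truth value, and functionality is preserved. We obtain a model with an instance of $v[p']$ that satisfies the same members of $\mathcal A$. The argument is symmetric.

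(c) The concept $v[X]$ is equivalent to $\bigsqcup_{p\in X}v[p]$. ∎

Let $C'$ be a disjunct of $C$, and let $\mathbf p=(p_v)_v$ choose a point for each of its nodes. Write $C'[\mathbf p]$ for $C'$ with its intervals narrowed to these points. We define when a node *matches* a subconcept of $D$ under $\mathbf p$. The node $v$ matches $\alpha\in\mathcal A$ iff $\alpha\in\mathrm{tp}_v(p_v)$. It matches $\exists R.D'$ iff some $R$-child of $v$ matches $D'$. Intersections and unions have their Boolean meaning.

**Lemma 2.** *Suppose that $\bot\notin\mathrm{tp}_v(p_v)$ for all nodes $v$ of $C'$. Then $\mathcal K\cup\mathcal O\models C'[\mathbf p]\sqsubseteq D$ iff the root matches $D$ under $\mathbf p$.*

*Proof.* An instance of $C'[\mathbf p]$ in a model of $\mathcal K\cup\mathcal O$ provides an instance of $v[p_v]$ for each node $v$, and these are connected as in the tree. By induction on subconcepts, each of them satisfies the concepts that its node matches. This proves the "if" part.

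For the converse, apply Lemma 1(a) to $\mathcal A\setminus\mathrm{tp}_v(p_v)$. It gives a model $\mathcal I_v$ of $\mathcal O^+$ with an instance $e_v$ of $v[p_v]$ that satisfies, within $\mathcal A$, exactly $\mathrm{tp}_v(p_v)$. Take the disjoint union of the $\mathcal I_v$. Reinterpret the roles of $\mathcal K$, $C$ and $D$ by the tree edges between the elements $e_v$.

These roles do not occur in $\mathcal O^+$, so $\mathcal O^+$ still holds. Their functionality and range axioms hold by normalization. The root element satisfies $C'[\mathbf p]$. By induction, $e_v$ satisfies a subconcept of $D$ iff $v$ matches it. ∎

A box is *resolved* if $\mathrm{tp}_v(X)=\mathrm{tp}_v(\mathrm{low}(X))$. An unresolved box reveals a cut.

**Lemma 3.** *Given $\alpha\in\mathrm{tp}_v(\mathrm{low}(X))\setminus\mathrm{tp}_v(X)$, one can find a cut of $\Gamma$ inside a side of $X$ with $O(\log U)$ calls.*

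*Proof.* Let $X=\prod_j[l_j,u_j]$, and put
$$X^w=\prod_j\big[l_j,\ \max(l_j,\min(u_j,w))\big].$$
Then $X^0=\mathrm{low}(X)$ and $X^U=X$. Binary search finds $w$ with $\alpha\in\mathrm{tp}_v(X^w)\setminus\mathrm{tp}_v(X^{w+1})$.

By Lemma 1(c), the type of some $p\in X^{w+1}$ lacks $\alpha$. Lower to $w$ every coordinate with $p_j=w+1$ and $l_j\le w$. The new point lies in $X^w$, so its type contains $\alpha$. Hence some coordinate was lowered, and $w$ is inside the corresponding side. By Lemma 1(b), $w\in\Gamma$. ∎

**Algorithm 1.**

1. Normalize $C$. Set $G:=\emptyset$; this set stores the cuts found so far.
2. For every node $v$, set $W_v:=\emptyset$ and run $\mathrm{Refine}(v,X)$ on the full box $X$ of $v$.
3. Return *true* iff, for every disjunct $C'$ and every $\mathbf p\in\prod_{v\in C'}W_v$, the root of $C'$ matches $D$ under $\mathbf p$.

$\mathrm{Refine}(v,X)$ is the following procedure.

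- (i) If some $w\in G$ is inside a side of $X$, split that side at $w$, refine both parts, and return.
- (ii) Compute $\mathrm{tp}_v(X)$ and $\mathrm{tp}_v(\mathrm{low}(X))$, using two calls per member of $\mathcal A$.
- (iii) If $X$ is resolved, add $\mathrm{low}(X)$ to $W_v$ unless its type contains $\bot$, and return.
- (iv) Otherwise find a cut by Lemma 3, add it to $G$, and go to (i).

**Theorem 1.** *For fixed $c\ge1$, Algorithm 1 decides whether $\mathcal K\cup\mathcal O\models C\sqsubseteq D$ in time polynomial in $|\mathcal K|+|C|+|D|+t$, relative to the oracle. It makes*
$$O\big(|C|\,|D|\,t^c+t\log U\big)$$
*calls, each with at most $c+1$ interval constraints. On $N$-bounded instances this is $O(N^{c+2})$.*

*Proof.* Step (iv) always finds a new member of $\Gamma$, so it is executed fewer than $t$ times overall. Boxes are split only at cuts of $\Gamma$. Hence the full box of a node with $d$ constraints ends up partitioned into at most $t^d$ resolved boxes. Step (ii) is therefore executed at most $|C|t^c+t$ times, which gives the bound on calls. Line 3 examines at most $t^c$ choices per disjunct and needs no further calls.

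If the subsumption holds, then it holds for each $C'[\mathbf p]$, and the algorithm accepts by Lemma 2.

Conversely, suppose it accepts. A disjunct $C'$ is equivalent to the union of the $C'[\mathbf p']$ over all choices of points $\mathbf p'$. Fix one such choice. If some $\mathrm{tp}_v(p'_v)$ contains $\bot$, then $C'[\mathbf p']$ is unsatisfiable. Otherwise let $X_v$ be the resolved box containing $p'_v$, and let $p_v=\mathrm{low}(X_v)$. Then
$$\mathrm{tp}_v(p_v)=\mathrm{tp}_v(X_v)\subseteq\mathrm{tp}_v(p'_v).$$
Thus $p_v\in W_v$ for all $v$, and the root matches $D$ under $\mathbf p$. Matching is monotone in the types, so it also matches under $\mathbf p'$. Lemma 2 gives $\mathcal K\cup\mathcal O\models C'[\mathbf p']\sqsubseteq D$. ∎

Algorithm 1 never places a union in a call. Unions allow a whole row of boxes to be verified at once, if the answers can be guessed. For small oracles they can be guessed by majority vote, as in the halving algorithm [1,16].

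**Theorem 2.** *For fixed $c\ge1$, a deterministic reasoner with unrestricted running time solves all functional $N$-small instances with $O(N^{c+1})$ calls.*

*Proof.* We change only the computation of the resolved partitions and their types. Nodes without intervals are treated as before.

Maintain a set $\mathcal H$ of candidate oracles. Initially it contains all oracles of size at most $N$ that form an instance with $\mathcal K$ and $C\sqsubseteq D$. There are fewer than $2^{N+1}$ of them. The type of a point under a candidate is computable by the translation in Lemma 1(a).

A *tube* of $v$ is a box whose first side is all of $I_1$. We start from the full box. Whenever a cut of $G$ is inside a side other than the first, we split the tube there. A tube $X$ with no such cut is processed by the following *pass*.

1. Divide $I_1$ at the cuts of $G$ into $J_1,\dots,J_k$, where $k\le t$. This divides $X$ into boxes $X_1,\dots,X_k$. Let $p_j=\mathrm{low}(X_j)$. Let $\pi_j$ contain those $\alpha\in\mathcal A$ that belong to the type of $p_j$ under at least half of the candidates.

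2. For each $j$ with $\pi_j\neq\mathcal A$, ask $v[p_j]\sqsubseteq\bigsqcup(\mathcal A\setminus\pi_j)$. If the answer is positive, Lemma 1(a) gives some $\alpha\in\mathrm{tp}_v(p_j)\setminus\pi_j$. Find it with $O(|D|)$ calls, remove the candidates that are wrong about it, and abort the pass.

3. For each $\alpha\in\mathcal A$, ask
$$v[X]\sqsubseteq\alpha\sqcup\bigsqcup_{j:\ \alpha\notin\pi_j}\exists f_1.J_j .$$
Since $f_1$ is functional, this holds iff $\alpha\in\mathrm{tp}_v(X_j)$ whenever $\alpha\in\pi_j$. If it fails, find $j$ with $\alpha\in\pi_j\setminus\mathrm{tp}_v(X_j)$ using at most $t$ calls, and ask whether $\alpha\in\mathrm{tp}_v(p_j)$. If not, remove the candidates that are wrong about this. If so, apply Lemma 3 to $X_j$ and add the new cut to $G$. In both cases abort the pass.

After an aborted pass we return to the same tube, splitting it if necessary. A completed pass establishes
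$$\mathrm{tp}_v(p_j)\subseteq\pi_j\subseteq\mathrm{tp}_v(X_j)\subseteq\mathrm{tp}_v(p_j)$$
for all $j$. So all the $X_j$ are resolved and their types are known.

There are at most $|C|t^{c-1}$ completed passes. An aborted pass either finds a new cut or removes at least half of $\mathcal H$. The true oracle is never removed, so at most $t+N+1$ passes are aborted. Each pass makes $O(|D|+t+\log U)=O(N)$ calls, and the total is $O(N^{c+1})$. ∎

## 5 Lower Bounds on the Number of Oracle Calls

All our hard instances are functional and have the same main knowledge base and business policy:
$$\mathcal K=\{\mathsf{func}(f_1),\dots,\mathsf{func}(f_c)\},\qquad C=\bigsqcup_{i=1}^n\big(B_i\sqcap\exists f_1.[1,n]\sqcap\dots\sqcap\exists f_c.[1,n]\big).$$
The consent $D$ is a union of conjunctions over a set $\mathcal P$ of $O(n)$ further concept names, each of which occurs once.

### Tables and tests

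A *cell* is a pair $z=(i,x)\in[n]\times[n]^c$. An element *lies in* $z$ if it satisfies
$$C_z=B_i\sqcap\exists f_1.[x_1,x_1]\sqcap\dots\sqcap\exists f_c.[x_c,x_c].$$
A *table* $\theta$ assigns a subset of $\mathcal P$ to each cell. Its theory $\Phi_\theta$ consists of $\mathcal K$, the pairwise disjointness of the $B_i$, and the inclusions $C_z\sqsubseteq P$ for $P\in\theta(z)$.

Every instance of $C$ lies in a cell. For every cell $z$, there is a one-element model of $\Phi_\theta$ that lies in $z$ and satisfies exactly the names $\theta(z)$ from $\mathcal P$. Hence $\Phi_\theta\models C\sqsubseteq D$ iff every $\theta(z)$ contains all the names of some disjunct of $D$. We call such tables *compliant*.

An oracle $\mathcal O$ *realizes* $\theta$ if $\mathcal K\cup\mathcal O\models\Phi_\theta$, and every model of $\Phi_\theta$ becomes a model of $\mathcal O$ after reinterpreting the roles of $\mathcal O$. Then $\mathcal O^+=\mathcal K\cup\mathcal O$ and $\Phi_\theta$ have the same consequences among the sentences that avoid those roles.

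**Lemma 4.** *Suppose that a Boolean circuit with $g$ gates of fan-in at most two maps the binary code of each cell $z$ to the characteristic vector of $\theta(z)$. Then $\theta$ is realized by a numerical oracle in OWL2-EL with $O(g+n\log n)$ axioms, whose cuts lie in $\{0,\dots,n\}$.*

*Proof.* A *flag* is a concept $\exists R.\mathsf{Self}$ with a role $R$ of its own. Use a flag $\langle y,b\rangle$ for each wire $y$ and bit $b$, and flags $F_0,\dots,F_c$. The axioms are as follows.

- Each $B_i$ implies $F_0$ and the flags for the bits of $i$ on the corresponding input wires. On these wires, $\langle y,0\rangle\sqcap\langle y,1\rangle\sqsubseteq\bot$.
- For $w\in[n]$, the constraint $\exists f_j.[w,w]$ implies $F_j$ and the flags for the bits of $w$ on the input wires of $x_j$.
- Each row of the truth table of a gate gives an inclusion, such as $\langle y_1,b_1\rangle\sqcap\langle y_2,b_2\rangle\sqsubseteq\langle y,b\rangle$.
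- If $y_P$ is the output wire for $P$, then $F_0\sqcap\dots\sqcap F_c\sqcap\langle y_P,1\rangle\sqsubseteq P$. Further flags break this conjunction into binary ones.

Together with $\mathcal K$, these axioms entail $\Phi_\theta$.

Conversely, take a model of $\Phi_\theta$ and give each element exactly the flags that the axioms derive for it. An element has at most one $B_i$ and at most one value of each $f_j$, so no wire receives both bits. It has all of $F_0,\dots,F_c$ only if it lies in a cell $z$, and then the output flags describe $\theta(z)$. So all axioms hold. ∎

Every table has some circuit. So every table yields an $N$-bounded instance with $N=O(n\log n)$. If $g=O(n)$, the instance is $N$-small with $N=O(n\log^2n)$.

A *test* is a pair $(S,T)$, where $S$ is a set of cells and $T\subseteq\mathcal P$. A *witness* of the test in $\theta$ is a cell $z\in S$ with $\theta(z)\cap T=\emptyset$. The test *passes* if it has no witness. The next lemma reduces calls to tests.

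**Lemma 5.** *For each call, either the answer is the same for all tables, or there is a test $(\{i\}\times S_1\times\dots\times S_c,\,T)$ that passes on exactly the tables for which the answer is positive. The constant answer or the test is computable in time polynomial in $n$ and the length of the call. If the call has at most $k$ interval constraints, each $S_j$ is a union of at most $k+1$ intervals.*

*Proof.* Neither $\Phi_\theta$ nor the call contains roles, so it suffices to consider one-element counterexamples. If a name of $\mathcal P$ occurs on both sides, the answer is always positive. Otherwise let $T$ be the set of names of $\mathcal P$ on the right. Making names of $\mathcal P$ true preserves $\Phi_\theta$, so we may assume that a counterexample satisfies exactly $\mathcal P\setminus T$.

Call such a one-element interpretation *admissible* if it violates the call and satisfies the functionality and disjointness axioms. If none is admissible, the answer is always positive. If an admissible one lies in no cell, it is a model of every $\Phi_\theta$, and the answer is always negative.

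In the remaining case, let $S$ be the set of cells in which some admissible interpretation lies. The answer is negative iff $(S,T)$ has a witness. The left side of the call contains some $B_i$. Otherwise, deleting the name $B_i$ from an admissible interpretation would give one that lies in no cell.

Admissibility restricts the concept names and each concrete property separately. Hence $S=\{i\}\times S_1\times\dots\times S_c$. Here $S_j$ is the intersection of $[n]$ with the $f_j$-intervals on the left, minus those on the right. All the cases can be recognized by comparing names and interval endpoints. ∎

### Random tables

Let $M=n^{c+1}$ be the number of cells, and take
$$D=\bigsqcup_{j=1}^n(P_j^0\sqcap P_j^1).$$
For every cell $z$, choose $b_z\in\{0,1\}^n$ and $h_z\in[n]$, uniformly and independently. Put
$$\theta_0(z)=\{P_j^{b_z(j)}\mid j\in[n]\},\qquad \theta(z)=\theta_0(z)\cup\{P_{h_z}^0,P_{h_z}^1\}.$$
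Let $\theta^z$ be $\theta$ with the entry at $z$ replaced by $\theta_0(z)$. Then $\theta$ is compliant and $\theta^z$ is not.

One test can inspect many cells and many names. We show that, nevertheless, the cells cannot be searched for their complete pairs much faster than one at a time.

**Lemma 6.** *Let $n$ be large enough and $Q=\lfloor nM/(256\log_2(M+2))\rfloor$. Consider a deterministic procedure that adaptively performs at most $Q$ tests, with arbitrary sets $S$. For random $\theta$ and an independent uniform cell $z$, its sequences of answers on $\theta$ and $\theta^z$ differ with probability less than $0.3$.*

*Proof.* We may assume that exactly $Q$ tests are performed. Let $(S_k,T_k)$ be the $k$-th test of the run on $\theta$. For a table $\eta$, consider those of the first $k$ tests of the run on $\eta$ whose *only* witness is $z$. Let $Y_k^z(\eta)$ be the union of their sets of names.

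Call $z$ *exposed* if, for some $k$, the set
$$Y_{k-1}^z(\theta)\cup T_k\tag{1}$$
has more than $n/8$ elements and is disjoint from $\theta_0(z)$.

*Few cells are exposed.* We form a *record* of the run on $\theta$. For each test, the record says that there is no witness, or that there are several, or it names the only one. For each cell, it gives an index $k$ that exposes the cell, or says that there is none. For large $n$, the number of records is at most
$$(M+2)^Q(Q+1)^M\le2^{nM/256}\cdot2^{nM/256}=2^{nM/128}.$$

A record determines the answers, hence the tests, and hence the set (1) for each cell that it declares exposed. Fix a record that declares at least $M/8$ cells exposed. Its sets contain more than $nM/64$ names in total. A fixed set of $s$ names is disjoint from $\theta_0(z)$ with probability at most $2^{-s}$, independently for different cells. So this record occurs with probability at most $2^{-nM/64}$.

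By the union bound, at least $M/8$ cells are exposed with probability at most $2^{-nM/128}$. A uniform cell is therefore exposed with probability at most $1/8+2^{-nM/128}$.

*A change at an unexposed cell is rarely noticed.* Fix $z$, and suppose that the answers on $\theta$ and $\theta^z$ first differ at step $k$. The first $k$ tests of the two runs coincide. The tables differ only by one name at $z$, so test $k$ passes on $\theta$ and has $z$ as its only witness in $\theta^z$. In particular, $T_k$ contains a name with subscript $h_z$.

Each earlier test has the same answer in both runs and the same witnesses apart from $z$. So $z$ is its only witness in $\theta$ iff $z$ is its only witness in $\theta^z$. It follows that the set (1) equals $Y_k^z(\theta^z)$, which is disjoint from $\theta_0(z)$.

The sets $\emptyset=Y_0^z(\theta^z)\subseteq Y_1^z(\theta^z)\subseteq\cdots$ form a chain. Let $Y^*$ be its largest member of size at most $n/8$. If $z$ is not exposed, then $T_k\subseteq Y^*$, so $Y^*$ contains a name with subscript $h_z$. But $Y^*$ is determined by $\theta^z$, which is independent of $h_z$. Hence the probability that the answers differ and $z$ is not exposed is at most $1/8$.

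Altogether the answers differ with probability at most $1/4+2^{-nM/128}<0.3$. ∎

**Theorem 3.** *For fixed $c\ge1$, every reasoner for the functional $N$-bounded instances makes $\tilde\Omega(N^{c+2})$ calls. This holds even if the oracle is in OWL2-EL, its cuts are known, and $D$ contains neither roles nor intervals.*

*Proof.* Realize $\theta$ and $\theta^z$ by Lemma 4; the cuts are always $0,\dots,n$. The reasoner accepts the first with probability at least $2/3$, and the second with probability at most $1/3$. Two runs with the same coins therefore receive different answers with probability at least $1/3$. By averaging, this holds for some fixed coins, over random $\theta$ and $z$. By Lemmas 5 and 6, the reasoner makes more than $Q=\Omega(n^{c+2}/\log n)$ calls in the worst case. We can take $n=\Theta(N/\log N)$. ∎

Random tables need large oracles, and Theorem 2 shows that large oracles are essential to this bound. Against efficient reasoners, however, pseudorandom tables suffice.

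We use the following result [11,12]. If one-way functions exist, there is a polynomial-time computable family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$, with keys $\kappa\in\{0,1\}^\lambda$, that is *pseudorandom*. This means that no probabilistic polynomial-time algorithm with black-box access distinguishes $F_\kappa$, for a uniform key, from a uniformly random function with non-negligible advantage.

**Theorem 4.** *Fix $c\ge1$ and $\varepsilon>0$. If one-way functions exist, no reasoner running in time polynomial in $N$ solves all functional $N$-small instances with $O(N^{c+2-\varepsilon})$ calls.*

*Proof.* Suppose such a reasoner exists. Let the functions $F_\kappa$ have circuits of size $O(\lambda^a)$, with $a\ge1$. For an integer constant $e$, let $n$ be the power of two in $[\lambda^e,2\lambda^e)$.

Given a function $F$ on $\lambda$-bit strings, let $b_z(j)$ be the first bit of $F(z,j)$, and read $h_z$ from the first $\log_2n$ bits of $F(z,0)$. Arguments are padded to $\lambda$ bits. For $F=F_\kappa$, the tables $\theta$ and $\theta^z$ have circuits of size $O(n\lambda^a)$. By Lemma 4 they give $N$-small instances with $N=\lceil n^{1+(a+1)/e}\rceil$, for large $\lambda$. Choose $e$ so large that $N^{c+2-\varepsilon}=o(Q)$.

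A distinguisher with access to $F$ writes down $\theta$ and picks a uniform cell $z$. It simulates the reasoner on $\theta$ and on $\theta^z$ with the same coins, answering calls by Lemma 5 and enforcing the bounds on time and calls. It accepts iff the two sequences of answers differ. This takes time polynomial in $\lambda$.

On $F_\kappa$ it accepts with probability at least $1/3$, because the reasoner is correct. On a random function it accepts with probability less than $0.3$, by Lemma 6. This contradicts pseudorandomness. ∎

### Coloured tables

We now turn to unconditional bounds for small oracles. Let $r=c+1$. Partition $\mathcal P$ into blocks $\mathcal P_1,\dots,\mathcal P_r$ of $n$ names each. Let $D=D_1\sqcup\dots\sqcup D_r$, where $D_a$ is the conjunction of $\mathcal P_a$.

A colouring $\chi:[n]^c\to\{0,\dots,r\}$ defines the compliant table
$$\theta(i,x)=\begin{cases}\mathcal P&\text{if }\chi(x)=0,\\ \mathcal P_{\chi(x)}&\text{otherwise.}\end{cases}$$
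We require that at least $n^c/(r+1)$ points have colour $0$.

A *flaw* consists of a cell $z=(i,x)$ with $\chi(x)=0$ and a set $\tau=\{\tau_1,\dots,\tau_r\}$ with $\tau_a\in\mathcal P_a$. It changes the entry at $z$ to $\mathcal P\setminus\tau$, which destroys compliance. Flaws are drawn uniformly.

Suppose that the answer to each permitted call is changed by a flaw with probability at most $\rho$. Then *every reasoner needs at least $1/(3\rho)$ calls*. Indeed, for fixed coins, a run on $\theta$ with $q$ calls is affected by the flaw with probability at most $q\rho$, while correctness requires probability at least $1/3$ on average over the coins.

A set of points is *deficient* if it misses one of the colours $1,\dots,r$. In a set that is not deficient, the coloured points conceal almost all flaws.

**Lemma 7.** *A flaw changes the outcome of a test $(\{i\}\times S',T)$ with probability at most $n^{-c-2}$ if $S'$ is not deficient. If $S'$ has $s$ points, the probability is always at most $(r+1)\,s\,n^{-c-2}$.*

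*Proof.* The outcome changes only if the test passes on $\theta$, the flawed cell lies in $\{i\}\times S'$, and $T\subseteq\tau$. So assume that the test passes on $\theta$ and that $S'\neq\emptyset$. Then $T\ne\emptyset$, and $\Pr[T\subseteq\tau]\le1/n$. Independently, the flawed cell lies in $\{i\}\times S'$ with probability at most $(r+1)s/n^{c+1}$. This gives the second bound.

If $S'$ is not deficient, passing implies that $T$ meets every block. Then $\Pr[T\subseteq\tau]\le n^{-r}$. The flawed cell has first coordinate $i$ with probability $1/n$, which gives the first bound. ∎

The next theorem limits short calls. Its second part shows that a more expressive query language does not help, as long as the oracle's roles stay private.

**Theorem 5.** *Fix $c\ge0$, and consider reasoners for the functional $N$-small instances.*

*(a) If each call contains at most $k$ interval constraints, then $\tilde\Omega\big(N^{c+2}/(k+1)^c\big)$ calls are needed.*

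*(b) Suppose that calls may instead be arbitrary first-order sentences built from at most $k\ge1$ distinct atoms, used as unary predicates, together with equality and roles not occurring in $\mathcal O$. Then $\tilde\Omega\big((N/k)^{c+2}\big)$ calls are needed. The hidden factors are polylogarithmic in $N$.*

*Proof.* Let $n=\Theta(N/\log^2N)$ be a multiple of $r+1$, and put
$$\chi(x)=x_1+\dots+x_c\bmod(r+1).$$
The table and all its flawed versions have circuits with $O(n)$ gates, so the instances are $N$-small. A box with a side of at least $r+1$ points contains all colours. Hence deficient boxes have at most $r^c$ points.

(a) By Lemma 5, a call is constant or equivalent to the conjunction of at most $(k+1)^c$ tests in which $S'$ is a box. Lemma 7 gives $\rho=O((k+1)^cn^{-c-2})$.

(b) Fix a sentence $\varphi$. The *profile* of an element is the set of atoms of $\varphi$ that it satisfies. The theory of a table constrains each element separately. So whether it entails $\varphi$ depends only on the set of profiles of its one-element models: if two tables have the same set, a countermodel for one can be relabelled, element by element, into a countermodel for the other.

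A flaw $((i,x),\tau)$ only adds one-element models. The new ones lie in $(i,x)$ and satisfy $\mathcal P\setminus\tau$. The cuts of $\varphi$ divide $[n]^c$ into at most $(2k+1)^c$ boxes; let $X$ be the one containing $x$. In each of the following cases, a new model can be turned into a model of $\Phi_\theta$ with the same profile.

- If $B_i$ does not occur in $\varphi$, delete $B_i$.
- If no name of $\tau$ occurs in $\varphi$, add all of $\tau$.
- If some $\tau_a$ does not occur in $\varphi$ and $X$ is not deficient, add $\tau_a$ and move the values to a point of $X$ with colour $a$.

So the answer changes only if $B_i$ occurs in $\varphi$ and one of two further conditions holds. Either all of $\tau$ occurs in $\varphi$, or some name of $\tau$ occurs in $\varphi$ and $X$ is deficient. Since $i$, $x$ and the $\tau_a$ are independent,
$$\rho\le\frac kn\left(\Big(\frac kn\Big)^{r}+\frac kn\cdot\frac{(r+1)\,r^c\,(2k+1)^c}{n^c}\right)=O\big((k/n)^{c+2}\big).\qquad∎$$

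For $c=0$ these instances contain no concrete properties, so they belong to the setting of [4]. Part (a) then gives $\tilde\Omega(N^2)$ calls. In that setting the cached algorithm needs only one call for each pair consisting of a node and a name of $D$ or $\bot$. Its exponent is thus optimal.

A long call can defeat the last colouring by listing the unwanted values on its right-hand side. A Ramsey-type colouring limits this gain to one dimension.

**Theorem 6.** *For fixed $c\ge1$, every reasoner for the functional $N$-small instances makes $\tilde\Omega(N^{c+1})$ calls.*

*Proof.* Let $n=\Theta(N/\log^2N)$ be a power of two, and let $k=\lceil\gamma\log n\rceil$ for a large constant $\gamma$. Identify $[n]^c$ with the field of $n^c$ elements. Choose a uniformly random polynomial of degree less than $k^2$ over this field. Colour each point by the value of the polynomial, read as an integer modulo $r+1$. The colours of any $k^2$ distinct points are independent. For large $n$, each colour has probability at least $1/(2r+2)$.

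A *grid* is a set of points in which two coordinates range over sets of size $k$ and the others are fixed. There are at most $c^2n^{c+2k}$ grids. Some grid misses some colour with probability at most
$$(r+1)\,c^2\,n^{c+2k}\,e^{-k^2/(2r+2)},$$
which is below $1$ for large $\gamma$. Fix a polynomial for which every grid contains all colours. Rename the colours so that $0$ is the most frequent.

The colouring has a circuit of size $\mathrm{polylog}\,n$. So the table and its flawed versions have circuits with $O(n)$ gates, and the instances are $N$-small.

A nonempty deficient product $S_1\times\dots\times S_c$ contains no grid. At most one of its factors has $k$ or more elements, so it has at most $nk^{c-1}$ points. Lemmas 5 and 7 give $\rho=O(k^{c-1}n^{-c-1})$, and the bound follows. ∎

Table 1 collects the resulting exponents.

**Table 1.** Optimal exponent of $N$ in the number of calls, for functional instances and fixed $c\ge1$.

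| Shared symbols | Instances | Reasoners | Exponent | Theorems |
|---|---|---|---|---|
| concept names | $N$-bounded or $N$-small | all | $2$ | 5, with [4] |
| also concrete properties | $N$-bounded | all | $c+2$ | 1, 3 |
| also concrete properties | $N$-small | all | $c+1$ | 2, 6 |
| also concrete properties | $N$-small | at most $k$ intervals per call, for fixed $k>c$ | $c+2$ | 1, 5 |
| also concrete properties | $N$-small | polynomial time, if one-way functions exist | $c+2$ | 1, 4 |

## 6 Related Work

$\mathcal{PL}$, its normalization and interval splitting are due to Bonatti [3]. The combination with Horn-$\mathcal{SRIQ}$ oracles, the shifting of axioms and tractability for bounded $c$ come from [4,5]. Our Lemma 2 adapts their use of disjoint unions. Those algorithms split at the endpoints found in the consent policy, which does not suffice once concrete properties are shared. Later extensions of $\mathcal{PL}$ deal with negation [6] and sticky policies [7].

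IBQ was introduced by Cuenca Grau, Motik and Kazakov [10]. The closest earlier lower bound that we know is [9, Theorem 14]. It excludes polynomially many calls of polynomial size for two $\mathcal{ALCHIQ}$ ontologies that share only concept names. Our bounds concern a polynomial-time problem with Horn oracles. They determine its exponent and apply to randomized reasoners. We are not aware of earlier bounds on IBQ calls with shared concrete properties.

Restricting numerical constraints according to their polarity is an idea of Magka, Kazakov and Horrocks [17], who use it to keep extensions of $\mathcal{EL}$ tractable. Kriegel [15] instead designs concrete domains that are convex by construction. Both lines of work give the reasoner access to the axioms.

Entailment queries are also used to learn ontologies [14], where the goal is to identify the ontology and equivalence queries are available. From learning theory we borrow halving [1,16], the location of hidden axis-parallel boundaries by binary search (cf. [8]), and the replacement of random objects by pseudorandom functions [11]. The distribution in Lemma 6 resembles those used for set disjointness and AND–OR functions in communication complexity (cf. [13]). Here a single test may involve every cell, which is why the proof keeps track of unique witnesses.

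## 7 Conclusions

The IBQ approach of [4] extends to vocabularies that test the numerical properties of policies and assert single values. It remains complete, and polynomial for bounded $c$. However, the number of oracle calls now depends on $c$. Its exponent rises from $2$ to $c+2$, and no cache can prevent this. On small vocabularies with functional properties, exactly one unit of the exponent can be recovered. Doing so requires long calls and, if one-way functions exist, superpolynomial time.

These are worst-case bounds for black-box access. They do not limit a reasoner that reads the vocabulary's axioms, and practical vocabularies may behave much better. The polylogarithmic gaps remain open, as does the question whether Theorem 2 holds for non-functional properties.
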